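# A short proof of the duality theorem for continuous linear programs under Levinson's conditions

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction

Duality for continuous linear programs was proved by W. F. Tyndall [9] for constant matrices and by N. Levinson [4] for continuous coefficients, in both cases by approximation with finite programs. A. Murakami and M. Yamasaki [6, Theorem 5] kept Levinson's conditions, (N. 1) and (N. 2) below, and allowed bounded measurable coefficients. They showed that the primal and dual values are equal and that both are attained. Related duality theorems are due to R. C. Grinold [3], M. Schechter [7], A. Shapiro [8] and H.-C. Wu [10].

The purpose of this note is to give a simpler proof of the theorem of Murakami and Yamasaki under the same hypotheses. We put exponential upper bounds on the variables of both programs and take a saddle point of the Lagrangian within these bounds. A check of signs at each time shows that this point already solves both original programs.

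Fix $0<T<\infty$. The data are an $m$ vector $a(t)$, an $n$ vector $c(t)$, and $n\times m$ matrices $B(t)=(b_{ij}(t))$ and $K(t,s)$, where $t,s\in[0,T]$. All entries are bounded and Lebesgue measurable. Inequalities are read entry by entry, and $|\cdot|$ is the sum of the absolute values of the entries. We write

$$\langle x,y\rangle=\int_0^T x(t)\cdot y(t)\,dt,$$

$$Vw(t)=\int_0^t K(t,s)w(s)\,ds,\qquad V^*x(t)=\int_t^T x(s)K(s,t)\,ds.$$

The *primal* and *dual programs* have the values

$$N=\inf\{\langle x,c\rangle:\ x\ge0,\ \ xB\ge a+V^*x\},$$

$$N'=\sup\{\langle w,a\rangle:\ w\ge0,\ \ Bw\le c+Vw\}.$$

Here $x$ is a bounded measurable $n$ vector and $w$ is a bounded measurable $m$ vector. Each is called *feasible* if it satisfies its constraints at every $t\in[0,T]$.¹ As usual, $\inf\emptyset=\infty$ and $\sup\emptyset=-\infty$.

The following conditions are in force throughout.

**(N. 1)** *The entries of $c$ and $K$ are non-negative.*

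**(N. 2)** *For some $\beta>0$ and all $t$, every non-zero entry of $B(t)$ is at least $\beta$, and every column of $B(t)$ has a non-zero entry.*

¹ This formulation presupposes that the sections $K(t,\cdot)$ and $K(\cdot,t)$ are measurable, as they are when $K$ is Borel. In general they are measurable for almost every $t$, and the proof gives the constraints at every such $t$.

## § 2. Weak duality and a variational inequality

Let $H$ be the Hilbert space $L^2([0,T];\mathbb R^n)\times L^2([0,T];\mathbb R^m)$. The *slacks* of a pair $(x,w)\in H$ are

$$p=c+Vw-Bw,\qquad q=xB-a-V^*x.$$

Thus $(p,q)=J(x,w)+(c,-a)$, where

$$J(x,w)=(Vw-Bw,\ xB-V^*x).$$

The linear operator $J$ is bounded because $B$ and $K$ are. Fubini's theorem gives $\langle x,Vw\rangle=\langle V^*x,w\rangle$, so $\langle Jz,z\rangle=0$ for all $z\in H$. In terms of the slacks, this says

$$\langle x,c\rangle-\langle w,a\rangle=\langle x,p\rangle+\langle w,q\rangle. \tag{1}$$

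If $x$ and $w$ are feasible, then $x,w,p,q\ge0$ and the right side is non-negative. Hence $N'\le N$.

We need one lemma. It is a special case of a theorem of Lions and Stampacchia [5], and we include a proof by their method.

**LEMMA.** *Let $C$ be a non-empty, bounded, closed, convex subset of a real Hilbert space $H$. Let $f\in H$, and let $J$ be a bounded linear operator on $H$ with $\langle Jz,z\rangle=0$ for all $z$. Then some $z\in C$ satisfies*

$$\langle Jz+f,\ y-z\rangle\ge0\quad\text{for all }y\in C.$$

PROOF. Dividing $J$ and $f$ by a positive constant, we may assume $\|J\|\le1$. The nearest point projection $P$ onto $C$ does not increase distances, and $\langle P\xi-\xi,\,y-P\xi\rangle\ge0$ for $\xi\in H$ and $y\in C$. For $0<\varepsilon<1$, the orthogonality of $z$ and $Jz$ gives

$$\|(1-\varepsilon^2)z-\varepsilon Jz\|^2\le(1-\varepsilon^2+\varepsilon^4)\|z\|^2 .$$

So $z\mapsto P\big(z-\varepsilon(\varepsilon z+Jz+f)\big)$ is a strict contraction of $C$. Its fixed point $z_\varepsilon$ satisfies, for all $y\in C$,

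$$0\le\langle \varepsilon z_\varepsilon+Jz_\varepsilon+f,\ y-z_\varepsilon\rangle
=\varepsilon\langle z_\varepsilon,y-z_\varepsilon\rangle+\langle Jz_\varepsilon,y\rangle+\langle f,y-z_\varepsilon\rangle .$$

Since $C$ is bounded, closed and convex, $z_\varepsilon$ converges weakly to some $z\in C$ along a sequence $\varepsilon\to0$. In the limit, $0\le\langle Jz,y\rangle+\langle f,y-z\rangle=\langle Jz+f,y-z\rangle$. ∎

## § 3. The duality theorem

**THEOREM** (Murakami and Yamasaki). *Let $a,c,B,K$ be bounded and measurable and satisfy* (N. 1) *and* (N. 2). *Then the primal and dual programs have feasible vectors $x$ and $w$ with*

$$\langle x,c\rangle=N=N'=\langle w,a\rangle .$$

PROOF. Choose $\lambda>0$ so that $|a|$, $|c|$ and $|K|$ are everywhere less than $\beta\lambda$. Put $g(t)=\lambda e^{\lambda t}$ and $h(t)=g(T-t)$, and let

$$C=\{(x,w)\in H:\ 0\le x_i\le h,\ \ 0\le w_j\le g\ \text{ a.e., for all } i,j\}.$$

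This set is non-empty, bounded, closed and convex. We have $g(t)=\lambda+\lambda\int_0^t g$ and $h(t)=\lambda+\lambda\int_t^T h$. Together with (N. 1), these identities show that every $(x,w)\in C$ satisfies, at every $t$,

$$0\le(c+Vw)_i<\beta g,\qquad (a+V^*x)_j<\beta h. \tag{2}$$

Apply the Lemma with the operator $J$ of § 2 and $f=(c,-a)$. It gives a pair $(x,w)\in C$, with slacks $p$ and $q$, which minimizes the linear functional $(x',w')\mapsto\langle x',p\rangle+\langle w',q\rangle$ on $C$. Hence, outside a null set $E$, the bounds defining $C$ hold and

$$\begin{aligned}
p_i<0&\ \Rightarrow\ x_i=h, &\qquad p_i>0&\ \Rightarrow\ x_i=0,\\
q_j<0&\ \Rightarrow\ w_j=g, &\qquad q_j>0&\ \Rightarrow\ w_j=0.
\end{aligned}\tag{3}$$

Indeed, if an implication failed on a set of positive measure, giving the coordinate its stated value on that set would lower the functional.

Fix $t\notin E$. We show that both slacks are non-negative at $t$.

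*Suppose $p_i<0$.* Then $(Bw)_i>(c+Vw)_i\ge0$, so some $j$ has $b_{ij}\ge\beta$ and $w_j>0$. By (3), $x_i=h$, and then (2) gives

$$q_j\ge\beta h-(a+V^*x)_j>0.$$

Now (3) forces $w_j=0$, a contradiction.

*Suppose $q_j<0$.* Then $w_j=g$ by (3). By (N. 2), some $i$ has $b_{ij}\ge\beta$, and (2) gives

$$p_i\le(c+Vw)_i-\beta g<0,$$

which has just been excluded.

Thus $p,q\ge0$ outside $E$, and (3) gives $x\cdot p=w\cdot q=0$ there. By (1), $\langle x,c\rangle=\langle w,a\rangle$.

Finally, redefine $x=(h,\dots,h)$ and $w=0$ on $E$. This changes no integral. On $E$, by (2) and (N. 2), we now have $Bw=0\le c+Vw$ and $(xB)_j\ge\beta h>(a+V^*x)_j$ for all $j$. So $x$ and $w$ are bounded and satisfy their constraints at every $t$, and

$$N\le\langle x,c\rangle=\langle w,a\rangle\le N'\le N.\qquad∎$$

The generalized programs of [6] admit square integrable vectors that satisfy the constraints almost everywhere. Their values $M$ and $M'$ satisfy $N'\le M'\le M\le N$ by (1). All four values therefore coincide and are attained by the pair above, so Theorems 2, 3 and 4 of [6] follow as well.

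We close by comparing the argument with earlier ones. The proof in [6] starts from Kretschmer's duality theorem for paired spaces. It verifies the closedness hypothesis of that theorem using Gronwall's lemma, an $L^2$ version of it, and weak compactness. It then shows that the dual solution is bounded, and obtains the primal solution from Levinson's truncation lemma and a second compactness argument. The proofs in [4], [9] and [10] use discretization and finite duality, and assume more regularity of the coefficients.

The present proof needs no earlier duality or minimax theorem, no closedness of an image cone, no Gronwall inequality and no discretization. Both solutions, their bounds and the equality of the values come from one application of the Lemma. Apart from elementary integration theory, the only tools are the Hilbert space projection, the contraction principle and one weakly convergent subsequence. I know of no earlier proof along these lines, although I have not examined the full texts of [3], [7] and [8].

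Several ingredients besides the Lemma are borrowed. Exponential bounds of this kind are Levinson's. So is the observation, which underlies his truncation lemma [4, Lemma 3.1], that one coordinate $x_i=h$ is enough to satisfy every constraint with $b_{ij}\ne0$. The correction on a null set is the one used in [6, § 3]. Joining a program and its dual into a skew-symmetric game goes back to Dantzig [1], and Dimou [2] relates conic programs in Banach spaces to games on bases of cones. What this note adds is the use of the set $C$ for both programs at once, together with the two sign checks showing that a saddle point on $C$ is feasible for both.
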